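# Choosing the Constellation in Large MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large MIMO approximate message passing (LAMA) converts an i.i.d. Rayleigh fading MIMO channel into scalar Gaussian channels whose noise variance depends on the input distribution. We ask which distribution maximizes the large-system rate when all streams share it and are decoded separately, without feedback to the detector. We show that the Gaussian distribution is never optimal. Under an average power constraint alone, every optimal input is discrete if the ratio of transmitters to receivers is below $1/4$. If the peak power is also limited, then every optimal input is a finite constellation, at any ratio. The same holds for the rate formula of individually optimal detection.

We then construct finite, nonuniform constellations, tailored to the ratio and the signal-to-noise ratio (SNR), with which LAMA is within an absolute constant of capacity per spatial degree of freedom. In contrast, uniform QAM attains only two thirds of the degrees of freedom of a square system. Deleting an explicit pattern of points from QAM removes this loss: the SNR needed for $M$ points falls from at least order $(M/\log M)^{3/2}$ to order $M$.

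## I. Introduction

We study the choice of the input distribution for the multiple-input multiple-output (MIMO) channel $\mathbf y=\mathbf H\mathbf s+\mathbf n$ with $M_{\rm T}$ transmitters, $M_{\rm R}$ receivers, and noise variance $N_0$. Jeon, Ghods, Maleki, and Studer [1] analyzed the LAMA detector for this channel in the large-system limit, in which $M_{\rm T}\to\infty$ with the system ratio $\beta=M_{\rm T}/M_{\rm R}$ fixed. At the output of LAMA, each stream sees an additive white Gaussian noise (AWGN) channel. Its noise variance solves
$$\sigma^2=N_0+\beta\,\Psi(\sigma^2),\tag{1}$$
where $\Psi$ is the minimum mean-square error (MMSE) of the input in AWGN. The analysis in [1] takes the constellation as given and determines when LAMA matches the individually optimal (IO) detector.

We take the detector as given and ask for the best constellation. Two effects compete. A Gaussian input maximizes the mutual information of the decoupled channel, but it also maximizes $\Psi$, and hence the noise in that channel. We show that fine structure in the input can remove enough interference to outweigh the information that it costs.

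### A. Application Examples

*1) Massive multi-user MIMO:* If the base station has more than four antennas per user, then discrete signaling is strictly optimal for a receiver that detects first and decodes afterwards.

*2) Fully loaded and overloaded systems:* For $\beta\ge1$, as may occur in randomly spread CDMA, Gaussian and QAM inputs lose degrees of freedom under LAMA. A change of constellation recovers all of them.

### B. Relevant Prior Results

Verdú and Shamai [2] computed the large-system capacity and the rate of linear detectors. Müller and Gerstacker [3] quantified the loss from separating detection and decoding for binary inputs, and Guo and Verdú [4] did so for any fixed input. The underlying replica formula was later proved for real-valued systems, under conditions on the prior [5], [6]. The state evolution behind (1) is due to Donoho, Maleki, and Montanari [7] and was proved by Bayati and Montanari [8]. These works evaluate the rate of a given input. We are not aware of earlier results on the structure of the maximizing input.

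Capacity can be approached when the detector and the decoders cooperate. Known methods include successive decoding [4], iterative joint decoding with optimized powers [9] or matched codes [10], and sparse regression codes [11], [12]. In our setting, the detector knows only one scalar prior, which is common to all streams. Section VI describes the sources of our proof ideas.

### C. Contributions

All results concern the large-system rate formulas defined in Section II.

- We show that some finite constellation strictly outperforms the Gaussian input at every $\beta>0$ and $N_0>0$.
- We prove that optimal inputs are discrete for $\beta<1/4$, and finite for every $\beta$ under a peak constraint. For $\beta\geq1/4$ without a peak constraint, we obtain discreteness only under a nondegeneracy condition on (1).
- We show that LAMA with a suitable finite constellation is within $\kappa\min\{M_{\rm T},M_{\rm R}\}$ nats of the sum capacity, where $\kappa$ is an absolute constant. For fixed $\beta$, the gap cannot vanish at high SNR.
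- We determine the degrees of freedom of uniform QAM for $\beta\ge1$, and we give an explicit equiprobable constellation that attains all degrees of freedom at $\beta=1$.

### D. Notation

Logarithms are natural. We identify $\mathbb C$ with $\mathbb R^2$ when taking gradients and inner products $x\cdot y$. We write $\mathbb E[X;\mathcal E]=\mathbb E[X1_{\mathcal E}]$ and denote relative entropy by $D(\cdot\|\cdot)$. The letters $s,t,u$ denote noise variances. The letters $c,C$ denote positive constants that may change from line to line.

### E. Paper Outline

Section II defines the rates. Section III treats the structure of optimal inputs, and Section IV bounds the gap to capacity. Section V considers QAM and practical aspects. Section VI discusses prior art, and Section VII concludes. The appendices contain the proofs.

## II. Achievable Rates of LAMA

### A. System Model and Assumptions

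The entries of $\mathbf H$ are i.i.d. $\mathcal{CN}(0,1/M_{\rm R})$ and are known to the receiver. The noise entries are i.i.d. $\mathcal{CN}(0,N_0)$ with $N_0>0$. The symbols are i.i.d. with a law $P$ in
$$\mathcal P_A=\{P:\ \mathbb E|S|^2\le1,\ |S|\le A\text{ almost surely}\},\qquad 0<A\le\infty .$$
We write $\mathcal P=\mathcal P_\infty$ and $\mathit{SNR}=\beta/N_0$.

**Definition 1.** A law is *discrete* if every bounded set contains only finitely many points of its support. It is a *finite constellation* if its support is finite.

Let $Y=S+\sqrt tZ$, where $S\sim P$ and $Z\sim\mathcal{CN}(0,1)$ are independent. Let $p_t$ be the density of $Y$, and define
$$\mathsf F(y,t)=\mathbb E[S\mid Y=y],\qquad \Psi_P(t)=\mathbb E|\mathsf F(Y,t)-S|^2,\qquad I_P(t)=I(S;Y).$$
The solutions of (1) are the zeros of
$$\Delta_P(t)=t-N_0-\beta\Psi_P(t).$$
For every $P\in\mathcal P$, we have $\Delta_P<0$ below $N_0$ and $\Delta_P>0$ on $[N_0+\beta,\infty)$.

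### B. Fixed Points and Rates

**Definition 2.** For $P\in\mathcal P$, let

- $s_{\rm L}(P)$ be the largest zero of $\Delta_P$;
- $s_+(P)$ be the smallest $s$ such that $\Delta_P\ge0$ on $[s,\infty)$;
- $s_{\rm IO}(P)$ be the smallest $s$ such that $\int_s^t\Delta_P(u)u^{-2}\,du\ge0$ for all $t\ge s$.

The rates per stream $R_{\rm L}(P)$, $R_+(P)$, and $R_{\rm IO}(P)$ are the values of $I_P$ at these three points.

All three points are zeros of $\Delta_P$. We have $R_{\rm L}\le R_+\le R_{\rm IO}$, with equality if the zero is unique.

The state evolution of LAMA converges to $s_{\rm L}$ [1]. Thus, for a finite constellation, $R_{\rm L}$ is the rate of the decoupled channel when first the system size and then the number of iterations grow. The rate $R_+$ is that of LAMA with a vanishing extra SNR margin. It differs from $R_{\rm L}$ only if $\Delta_P$ is tangent to zero at $s_{\rm L}$, and we use it to ensure that maxima are attained.

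The point $s_{\rm IO}$ is the smallest minimizer of the free energy $\beta I_P(t)+\log t+N_0/t$, so $R_{\rm IO}$ is the formula of [4] for IO detection. For general $P$, we take these formulas as definitions. No proof below uses the replica method.

The capacity per receive antenna [2], [4] can be written as
$$\mathsf C=\int_{N_0}^\infty\min\Big\{t-N_0,\frac{\beta t}{1+t}\Big\}\frac{dt}{t^2}\ \le\ \min\Big\{\beta\log\Big(1+\frac1{N_0}\Big),\ \log(1+\mathit{SNR})\Big\}.\tag{2}$$

We need the following standard facts; see Appendix A.

**Lemma 1.** Let $P\in\mathcal P$.

(a) $I_P(t)=\int_t^\infty\Psi_P(u)u^{-2}du$ and $\Psi_P(t)\le t/(1+t)$.

(b) $0\le\Psi_P'(t)\le\min\{4,\,5\sqrt{\Psi_P(t)/t}\}$.

(c) $\Psi_P(t)$ and $I_P(t)$ are jointly continuous in $(P,t)$, where $\mathcal P$ carries the weak topology.

(d) For every $\varepsilon>0$, some finite constellation $Q\in\mathcal P$ satisfies $R_{\rm L}(Q)>R_{\rm L}(P)-\varepsilon$.

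By (b), the three rates coincide for all inputs if $\beta<1/4$.

## III. Optimality of Discrete Inputs

### A. Trading Information for Interference

Replace $P$ by $(1+\varepsilon g)P$, where $g$ is bounded and has mean zero. The output density is then multiplied by $1+\varepsilon f_g$, where
$$f_g(y)=\mathbb E[g(S)\mid S+\sqrt sZ=y].$$
To second order, the mutual information decreases by a multiple of $\int f_g^2p_s$, and the MMSE decreases by a multiple of $\int|\nabla f_g|^2p_s$. The next lemma, proved in Appendix B, shows that the second effect can be made to dominate whenever $P$ is not discrete.

**Lemma 2.** Fix $s>0$ and $P\in\mathcal P$, and suppose that an open disc contains infinitely many support points of $P$. Let $\mathcal G$ be the space of bounded real Borel functions that vanish outside this disc. Then, for every $\Lambda>0$, every subspace of $\mathcal G$ of finite codimension contains a function $g$ with
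$$\int|\nabla f_g|^2p_s>\Lambda\int f_g^2p_s .$$

The perturbation must also avoid creating a worse fixed point. For this, we use the following condition.

**Definition 3.** The law $P$ is *regular* if every zero $t_0$ of $\Delta_P$ has finite order, i.e., $|\Delta_P(t)|\ge c|t-t_0|^n$ near $t_0$ for some $c>0$ and $n\in\mathbb N$.

**Lemma 3.** A law $P\in\mathcal P$ is regular if it has bounded support, if it is $\mathcal{CN}(0,1)$, or if $\beta<1/4$.

**Theorem 1.** Let $P\in\mathcal P$ be regular and not discrete, and let $R$ be any of $R_{\rm L},R_+,R_{\rm IO}$. Then there are laws $Q$, arbitrarily close to $P$ in total variation and with the same support and energy, such that $R(Q)>R(P)$.

The proofs are given in Appendices C and D.

### B. When Is the Optimal Input a Constellation?

The following result is proved in Appendix E.

**Theorem 2.** Fix $\beta>0$ and $N_0>0$. The rates $R_+$ and $R_{\rm IO}$ attain their maxima on $\mathcal P_A$ for every $0<A\le\infty$. Moreover, the following statements hold for each of the three rates.

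(i) Some finite constellation in $\mathcal P$ has a strictly larger rate than $\mathcal{CN}(0,1)$.

(ii) If $A<\infty$, then every maximizer on $\mathcal P_A$ is a finite constellation.

(iii) If $\beta<1/4$, then every maximizer on $\mathcal P$ is discrete. For any $\beta$, every regular maximizer on $\mathcal P$ is discrete.

(iv) If $\beta<1/(5+4N_0)$, then every maximizer on $\mathcal P$ has infinitely many points.

Part (iv) shows that "discrete" cannot be replaced by "finite" in (iii). Although the optimization problem is invariant under rotations of the complex plane, none of the maximizers in (ii) and (iii) is circularly symmetric.

## IV. LAMA Is Within a Constant Gap of Capacity

By Lemma 1(a), the sum rate $\beta R_{\rm L}$ is the area under $\beta\Psi_P(t)/t^2$ to the right of $s_{\rm L}$. Comparing with (2), we need $\beta\Psi_P(t)$ to follow the line $t-N_0$ over arbitrarily many scales without crossing it. The next lemma provides such an input.

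**Lemma 4.** There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. For every $\beta\ge1$ and $0<s<2\beta$, some $P\in\mathcal P$ satisfies
$$\beta\Psi_P(t)\le t-c_0s\quad\text{for }s\le t\le2\beta,\qquad\qquad \beta I_P(s)\ge\log(2\beta/s)-C_0 .$$

The construction in Appendix F has three ingredients. The symbol is nonzero with probability at most $1/\beta$. Its amplitude is spread over many scales, so that the active streams are identified gradually. Finally, a ripple with a relative amplitude of order $\sqrt{s/t}$ at each wavelength $\sqrt t$ supplies the margin $c_0s$.

**Theorem 3.** There is an absolute constant $\kappa$ such that, for all $\beta>0$ and $N_0>0$, some finite constellation $P\in\mathcal P$, depending on $\beta$ and $N_0$, satisfies
$$\beta R_{\rm L}(P)\ge\mathsf C-\kappa\min\{1,\beta\}.$$
Conversely, if $N_0\le1$, then every $P\in\mathcal P$ satisfies
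$$\beta R_+(P)\le\mathsf C-\theta^2/24,\qquad \theta=\min\{\beta/3,\ 1/(100\beta)\}.$$

The proof is given in Appendix G. For each fixed $\beta$, the smallest gap to capacity therefore stays between two positive constants as $\mathit{SNR}\to\infty$.

## V. QAM Constellations and Practical Considerations

### A. The Limits of QAM

For the Gaussian input, solving (1) gives the rate $\frac12\log\mathit{SNR}+O(1)$ at $\beta=1$ and a bounded rate for $\beta>1$. QAM closes only part of this gap. Below, $M$-QAM is the uniform law on a centered $m\times m$ square grid with unit energy, where $M=m^2$ and $m\geq2$.

**Theorem 4.** The following statements hold for LAMA, with either $s_{\rm L}$ or $s_+$.

(i) For $\beta=1$, the supremum over $M$ of the rate of $M$-QAM is $\frac23\log\mathit{SNR}+O(\log\log\mathit{SNR})$ as $\mathit{SNR}\to\infty$.

(ii) There is an absolute $c>0$ such that, if $\beta=1$ and $\mathit{SNR}\le c(M/\log M)^{3/2}$, then the symbol error rate of the decoupled channel tends to one as $M\to\infty$.

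(iii) For fixed $\beta>1$, the rate is bounded uniformly in $M$ and $\mathit{SNR}$.

### B. Punctured QAM

**Definition 4.** For $m=2^n$ with $n\ge2$, let $\mathcal A$ be the set of integers in $\{1,\dots,m\}$ whose binary expansion ends in an even number of zeros. *Punctured QAM* is the uniform law on $\mathcal A+i\mathcal A$, centered and scaled to unit energy. It has $M=|\mathcal A|^2$ points.

The set $\mathcal A$ begins with $1,3,4,5,7,9,11,12,13,15,16$. Asymptotically, $4/9$ of the QAM points are kept.

**Theorem 5.** There is an absolute $c>0$ such that, for $\beta\le1$ and $N_0\le c/M$, punctured QAM satisfies $s_{\rm L}\le2N_0$. Its rate is $\log M-O(1)$, and the symbol error rate of the decoupled channel is at most $2\exp(-1/(16MN_0))$.

Theorems 4 and 5 are proved in Appendix H. By (2), an SNR of order $M$ is necessary for the rate $\log M-O(1)$ at $\beta=1$, whatever the receiver.

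### C. Practical Considerations

We have not optimized the constants, and our proof gives a large $\kappa$. The constellations of Theorem 3 are not equiprobable, and we do not bound their size, their peak power, or the number of iterations that they need. We make no claim about finite antenna arrays or about constellation sizes in current use.

## VI. Optimal Inputs and Prior Art

### A. Discrete and Non-Gaussian Optima

Smith [13] proved that the capacity-achieving input of the peak-limited real AWGN channel is finite. For the complex channel, Shamai and Bar-David [14] showed that it consists of concentric circles. These proofs combine first-order optimality conditions with analyticity. Our objective need not be concave, and we use a second-order argument instead. It excludes circles and, for $\beta<1/4$, needs no peak constraint.

Abbe and Zheng [15] used Hermite perturbations to improve on Gaussian inputs in interference networks, which is the closest precedent for Theorem 2(i). Lemma 2 supplies an improving direction at laws for which no Hermite basis is available.

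### B. MMSE-Constrained Communication

Dytso et al. [16] maximize the mutual information subject to an MMSE constraint at a single noise level. They record a conjecture that the optimal scalar input is discrete, and they approach the optimum within a doubly logarithmic gap by adding PAM and Gaussian signals. The bound $\Psi'\le4$ is the two-dimensional case of their Theorem 1. LAMA instead imposes a constraint at every noise level above its fixed point.

The connection between an atom at zero and the high-SNR slope of $\Psi$ is due to Wu and Verdú [17]. Our spreading of amplitudes is an i.i.d. analogue of the power allocations in [9], [11]. The clipping bound in Appendix H is familiar from box-relaxation detectors [18]. The set $\mathcal A$ is the period-doubling pattern, whose Fourier coefficients are classical [19].

## VII. Conclusions

With separate detection and decoding, discrete constellations are strictly optimal if $\beta<1/4$ or if the peak power is limited. Suitable constellations also keep LAMA within a constant of capacity per degree of freedom, at every system ratio and SNR.

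Two questions remain open. We have not excluded irregular, nondiscrete maximizers for $\beta\ge1/4$ without a peak constraint. We also have not determined the exact high-SNR gap to capacity.

## Appendix A: Proof of Lemma 1

Part (a) consists of the I-MMSE relation [20] and the linear MMSE bound.

For (b), let $\mathbf K$ be the real $2\times2$ covariance matrix of $S$ given $Y$. The derivative of the MMSE is $\Psi_P'(t)=2t^{-2}\mathbb E\operatorname{tr}(\mathbf K^2)$; see [16], [21]. Put $\chi=\operatorname{tr}(\mathbf K)/t$. Then $\chi\le\mathbb E[|Z|^2\mid Y]$, so
$$\mathbb E\chi=\Psi_P(t)/t,\qquad \mathbb E\chi^2\le2,\qquad \mathbb E\chi^3\le6.$$
Both bounds follow from $\Psi_P'\le2\mathbb E\chi^2\le2(\mathbb E\chi\,\mathbb E\chi^3)^{1/2}$.

For (c), compare [22]. Let $\phi_t$ be the $\mathcal{CN}(0,t)$ density. Then
$$\Psi_P(t)=\int\Big(P*(|z|^2\phi_t)-\frac{|P*(z\phi_t)|^2}{P*\phi_t}\Big).$$
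The integrand is pointwise continuous in $(P,t)$. It lies between zero and $P*(|z|^2\phi_t)$, which is also pointwise continuous and has integral $t$. Generalized dominated convergence gives the continuity of $\Psi$, and (a) gives that of $I$.

For (d), choose $s>s_{\rm L}(P)$ with $I_P(s)>R_{\rm L}(P)-\varepsilon$. Rounding both coordinates toward zero on growing and increasingly fine finite grids gives laws $Q_n\in\mathcal P$ with $Q_n\to P$. By (c), for large $n$ we have $\Delta_{Q_n}>0$ on $[s,\infty)$ and $I_{Q_n}(s)>R_{\rm L}(P)-\varepsilon$. ∎

## Appendix B: Proof of Lemma 2

Rescale the plane so that the noise has the standard normal density $\phi$ on $\mathbb R^2$. The output density is $p=\phi e^U$, where
$$U(y)=\log\int e^{x\cdot y-|x|^2/2}P(dx).$$
The function $U$ is smooth and convex. It satisfies $U(0)+y\cdot\nabla U(0)\le U(y)\le|y|^2/2$, so $\nabla U$ grows at most linearly and the weight $w=\phi e^{-U}$ has Gaussian tails. Norms and inner products below are those of $L^2(w)$. For $f=Ge^{-U}$,
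$$\int f^2p=\|G\|^2,\qquad \int|\nabla f|^2p=\|\nabla G-G\nabla U\|^2.\tag{3}$$
The function $f_g$ corresponds to $G(y)=\int e^{x\cdot y-|x|^2/2}g(x)P(dx)$. This function and its gradient are bounded by $Ce^{C|y|}$, so $f_g$ belongs to the Sobolev space $H^1(p)$.

*Step 1: Removing the constraints.* Suppose that the lemma fails for a subspace $\mathcal G_0$. Then the norms of $H^1(p)$ and $L^2(p)$ are equivalent on $\{f_g:g\in\mathcal G_0\}$, and the $H^1(p)$-closure of this space is complete in both norms.

Adding a finite-dimensional subspace of $H^1(p)$ preserves completeness in both norms. In this way we obtain a space $\mathcal V$ that is closed in $H^1(p)$ and contains $f_g$ for all $g\in\mathcal G$. By the open mapping theorem, the two norms are equivalent on $\mathcal V$.

Let $x$ be a support point in the disc, and take $g=1_B/P(B)$ for balls $B$ shrinking to $x$. Dominated convergence in (3) gives $e^{x\cdot y}e^{-U}\in\mathcal V$. Hence there is a $\Lambda_1<\infty$ such that
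$$\|\nabla G-G\nabla U\|^2\le\Lambda_1\|G\|^2\tag{4}$$
for every linear combination $G$ of such exponentials $e^{x\cdot y}$.

*Step 2: A trace inequality.* Choose distinct support points $x_1,\dots,x_N$ in the disc. Their moduli are at most some $r$ that does not depend on $N$. Let $G_1,\dots,G_N$ be an orthonormal basis of the span of the functions $e^{x_j\cdot y}$. For a coordinate $i\in\{1,2\}$, define the matrices
$$\mathbf A_{kl}=\langle G_k,\partial_iG_l\rangle,\qquad \mathbf B_{kl}=\langle G_k,(\partial_iU)G_l\rangle .$$
The span is invariant under $\partial_i$, which acts on it with eigenvalues $x_{j,i}$. Thus $\|\mathbf A\|_F^2=\sum_l\|\partial_iG_l\|^2$ and $\operatorname{tr}(\mathbf A^2)=\sum_jx_{j,i}^2$. Bessel's inequality and the symmetry of $\mathbf B$ give
$$\sum_l\|\partial_iG_l-G_l\partial_iU\|^2\ge\|\mathbf A-\mathbf B\|_F^2\ge\tfrac14\|\mathbf A-\mathbf A^{\rm T}\|_F^2=\tfrac12\big(\|\mathbf A\|_F^2-\operatorname{tr}(\mathbf A^2)\big).$$
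Summing over $i$ and using (4) yields $\sum_l\|\nabla G_l\|^2\le N(2\Lambda_1+r^2)$. Therefore, at least $N/2$ of the orthonormal functions $G_l$ satisfy
$$\|\nabla G_l\|^2\le2(2\Lambda_1+r^2).\tag{5}$$

*Step 3: Compactness.* Integration by parts gives
$$\int G^2\big(|y|^2+y\cdot\nabla U\big)w=\int\big(2G^2+2G\,y\cdot\nabla G\big)w .$$
Convexity implies $y\cdot\nabla U(y)\ge y\cdot\nabla U(0)$. Hence
$$\|yG\|^2\le2\|G\|^2+\|yG\|\big(2\|\nabla G\|+|\nabla U(0)|\,\|G\|\big).$$
It follows that $\|yG\|$ is uniformly bounded over the exponential sums of unit norm that satisfy (5), so their tails are uniformly small. By Rellich's theorem on bounded discs, these functions form a precompact subset of $L^2(w)$. Such a set cannot contain arbitrarily large orthonormal families. This contradicts Step 2 as $N\to\infty$. ∎

## Appendix C: Proof of Lemma 3

If $\beta<1/4$, then $\Delta_P'\ge1-4\beta>0$. In the other two cases, it suffices to show that $\Psi_P$ is real analytic, because $\Delta_P$ is not identically zero. For the Gaussian input, $\Psi_P(t)=t/(1+t)$.

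Now let $|S|\le A<\infty$, and put $\gamma=1/t$ and $h=\gamma y$. The coordinates of the posterior mean are
$$\frac{\int x_i\,e^{2x\cdot h-\gamma|x|^2}P(dx)}{\int e^{2x\cdot h-\gamma|x|^2}P(dx)},\qquad i=1,2.$$
For $h\in\mathbb R^2$ and $|\operatorname{Im}\gamma|<A^{-2}$, the real part of the denominator is at least half the integral of the modulus of its integrand. These ratios are therefore holomorphic in $\gamma$ and bounded by $2A$.

Given $S=x$, the variable $h$ has density $(\pi\gamma)^{-1}\exp(-|h|^2/\gamma+2x\cdot h-\gamma|x|^2)$. For $\operatorname{Re}\gamma>0$, this expression is holomorphic and has a locally uniform Gaussian bound. Integrating the squared coordinate errors against it gives a holomorphic extension of $\Psi_P(1/\gamma)$. ∎

## Appendix D: Proof of Theorem 1

Let $s$ be the fixed point that defines $R(P)$, and put $t_1=N_0+\beta$. Since $P$ is not discrete, Lemma 2 applies for some disc, and $\Psi_P(s)>0$. For $g\in\mathcal G$, define
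$$L_g(t)=\mathbb E\big[g(S)\,|\mathsf F(S+\sqrt tZ,t)-S|^2\big],\qquad \iota(x)=D\big(\mathcal{CN}(x,s)\,\|\,p_s\big).$$

We first check that $L_g$ is infinitely differentiable. Since $P(|S|\le\sqrt2)\ge1/2$,
$$\mathbb E\big[e^{|S-y|^2/t}\mid Y=y\big]=\frac1{\pi t\,p_t(y)}\le2e^{(|y|+\sqrt2)^2/t}.$$
All posterior moments thus grow at most polynomially in $|y|$, locally uniformly in $t$. The same holds for all $t$-derivatives of $\mathsf F$, which justifies differentiation under the integral. The displayed bound also shows that $\iota$ is locally bounded.

*Step 1: Choice of the perturbation.* For $R_{\rm L}$ and $R_+$, put $h=\Delta_P$ and $h_g=\beta L_g$. For $R_{\rm IO}$, put
$$h(t)=\int_s^t\Delta_P(u)\frac{du}{u^2},\qquad h_g(t)=\beta\int_s^tL_g(u)\frac{du}{u^2}.$$
In each case, $h\ge0$ on $[s,t_1]$, and its zeros there are zeros of $\Delta_P$. By regularity, there are finitely many such zeros $t_0$. Moreover, for some $n$, we have $h(t)\ge c|t-t_0|^n$ for $t\in[s,t_1]$ near each of them.

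Impose the finitely many linear conditions
$$\int g\,dP=\int|x|^2g\,dP=\int\iota\,g\,dP=L_g(s)=0,\qquad h_g^{(j)}(t_0)=0\quad(0\le j<n,\text{ all }t_0).$$
They imply $|h_g|\le C_gh$ on $[s,t_1]$ for some $C_g<\infty$. By Lemma 2, we can choose such a $g$ so that $f=f_g$ satisfies
$$\frac{\beta\Psi_P(s)}{16}\int|\nabla f|^2p_s>\int f^2p_s.\tag{6}$$
For small $\varepsilon>0$, the law $Q=(1+\varepsilon g)P$ has the same support and energy as $P$.

*Step 2: The fixed point improves.* Let $\delta(t)\ge0$ be the mean-square difference, under the input $Q$, between the posterior means for $Q$ and for $P$. The orthogonality principle gives
$$\Psi_Q(t)=\Psi_P(t)+\varepsilon L_g(t)-\delta(t).\tag{7}$$
Tweedie's formula $\mathsf F(y,s)=y+\frac s2\nabla\log p_s(y)$ gives
$$\delta(s)=\frac{s^2\varepsilon^2}4\int\frac{|\nabla f|^2}{1+\varepsilon f}\,p_s\ \ge\ \frac{s^2\varepsilon^2}8\int|\nabla f|^2p_s .$$

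By (7), the function $h$ formed with $Q$ in place of $P$, and with the same $s$, is at least $h-\varepsilon h_g\ge h/2$ on $[s,t_1]$. Beyond $t_1$, we have $\Delta_Q>0$. Put
$$s'=N_0+\beta\Psi_Q(s)=s-\beta\delta(s).$$
Since $\Psi_Q$ is nondecreasing, $\Delta_Q(t)\ge t-s'>0$ on $(s',s]$. In all three cases, the fixed point that defines $R(Q)$ is therefore at most $s'$.

*Step 3: The rate improves.* Bounding relative entropy by the $\chi^2$-divergence, we obtain
$$I_Q(s)=\int\iota\,dQ-D\big((1+\varepsilon f)p_s\,\|\,p_s\big)\ge I_P(s)-\varepsilon^2\int f^2p_s .$$
For small $\varepsilon$, Lemma 1(a) and (c) give $I_Q(s')-I_Q(s)\ge\beta\delta(s)\Psi_P(s)/(2s^2)$. Hence
$$R(Q)-R(P)\ge\varepsilon^2\Big(\frac{\beta\Psi_P(s)}{16}\int|\nabla f|^2p_s-\int f^2p_s\Big),$$
which is positive by (6). ∎

## Appendix E: Proof of Theorem 2

The set $\mathcal P_A\times[N_0,N_0+\beta]$ is compact. By Lemma 1(c), the inequalities that define $s_+$ and $s_{\rm IO}$ cut out closed sets of pairs $(P,s)$. Maximizing the continuous function $I_P(s)$ on these sets proves existence.

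Parts (ii) and (iii) follow from Theorem 1 and Lemma 3. For (i), the function $\Delta_P$ of the Gaussian input is strictly convex and negative near the origin. Its zero is thus unique, and the three Gaussian rates agree. Theorem 1 and Lemma 1(d) provide a finite constellation with a larger $R_{\rm L}$, and hence with larger $R_+$ and $R_{\rm IO}$.

For (iv), suppose that a maximizer $P$ is supported in $\{|S|\le A\}$ for some finite $A$, and let $s$ be its unique fixed point. Put $Q=(1-\varepsilon)P+\varepsilon\delta_x$ and $\lambda=1+\varepsilon|x|^2$. Scaling $Q$ by $\lambda^{-1/2}$ gives a law in $\mathcal P$ with rate $I_Q(\tilde s)$, where $\tilde s=\lambda N_0+\beta\Psi_Q(\tilde s)$.

Using the posterior mean of $P$ as an estimator shows that $\Psi_Q\le\Psi_P+\varepsilon(|x|+A)^2$. Since $\Delta_P'\ge1-4\beta$,
$$\tilde s\le s+\varepsilon\,\frac{N_0|x|^2+\beta(|x|+A)^2}{1-4\beta}.$$
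The $\chi^2$-divergence of $\mathcal{CN}(x,s)$ from $p_s$ is finite, so
$$I_Q(s)=I_P(s)+\varepsilon\big(\iota(x)-I_P(s)\big)+O(\varepsilon^2).$$
Here $\iota(x)=|x|^2/s+O(|x|)$ as $|x|\to\infty$. Also, $-I_Q'(t)\le\lambda/(t(\lambda+t))$. The gain in rate, divided by $\varepsilon$, therefore has lower limit at least
$$\frac{|x|^2}s\Big(1-\frac{N_0+\beta}{(1-4\beta)(1+s)}\Big)-O(|x|)$$
as $\varepsilon\downarrow0$. The bracket is positive because $s\ge N_0$ and $\beta(5+4N_0)<1$. A large $|x|$ thus contradicts optimality. ∎

## Appendix F: Proof of Lemma 4

*Step 1: Construction.* Let $L_0$ be a sufficiently large absolute constant, and put $L=L_0+\log\beta$. In this appendix, the constants $C$ are absolute and do not depend on $L_0$. For $x\ge0$, define
$$T(x)=L+x+2\log(L+x),\qquad v(x)=\beta T(0)\exp\Big(-\int_0^xT\Big),$$
$$t(x)=\frac{2v(x)}{T(x)},\qquad a(x)=\frac{e^{-x}}{T(x)}.$$
The function $T$ is concave, with $1\le T'\le2$ and $T(x)\le2(L+x)$. The function $t(x)$ decreases from $2\beta$ to $0$. Define $b>0$ by $t(b)=s$.

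Let $X$ be a standard exponential variable, and put $V=v(X)$. The density of $\log V$ at $\log v(x)$ is $a(x)$, and
$$\mathbb E[V;X>x]\le e^{-x}v(x)/T(x)=e^{-x}t(x)/2.\tag{8}$$

Independently of $X$, declare the symbol active with probability $1/\beta$. Let $\mathcal B$ be the event that it is active and $X\le b$. Define the law $P_0$ by drawing $S\sim\mathcal{CN}(0,V)$ on $\mathcal B$ and setting $S=0$ otherwise. By (8) with $x=0$, we have $P_0\in\mathcal P$.

If $b\le2$, take $P=P_0$. If $b>2$, obtain $P$ by multiplying each Gaussian component with $X\le1$ by $1+\mu(\operatorname{Re}S)$, where
$$\mu(z)=\sum_{j\ge1}2^{-j}\sin(\omega_jz),\qquad \omega_j=2^{-j}/\sqrt s .$$
Since $\mu$ is odd and $|\mu|\le1$, this defines a probability law. Write $Y=S+N$ for the channel output. Any expectation that is invariant under $(S,N)\mapsto(-S,-N)$ is the same for $P$ and $P_0$. In particular, $P\in\mathcal P$.

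*Step 2: Hard thresholding.* Fix $t=t(x)$ with $0\le x\le b$. Abbreviate $T=T(x)$ and $a=a(x)$, and put $\tau=T-L_0/2\ge T/2+1$. Consider the estimator $\eta(Y)=Y1\{|Y|^2>t\tau\}$. For a $\mathcal{CN}(0,zt)$ symbol, a direct calculation gives the mean-square error $t\rho(z)$, where
$$\rho(z)=1+(z-1)\,\Gamma\Big(\frac\tau{1+z}\Big),\qquad \Gamma(r)=1-(1+r)e^{-r}.$$
Write $\Gamma_V=\Gamma(\tau/(1+V/t))$. We claim that
$$\mathbb E[(V/t)\Gamma_V]\le a(\tau+C),\qquad \mathbb E\Gamma_V\ge a(T-6),\qquad \beta\rho(0)\le4a.\tag{9}$$

For the first bound, the monotonicity and concavity of $T(\cdot)$ give $|\log(v(x')/v(x))|\ge T|x'-x|/2$ for all $x'\ge0$. In addition, $|(\log a)'|\le2$ and $1\le t\tau/v(x)\le2$. The density of $\log(V/(t\tau))$ at $w$ is therefore at most $a\,e^{4(|w|+1)/T}$. The kernel $K(w)=e^w\Gamma(e^{-w})$ satisfies $\int K=1$ and $K(w)\le e^{-|w|}$. Since $\Gamma_V\le\Gamma(t\tau/V)$, for $T\ge8$ we get
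$$\mathbb E[(V/t)\Gamma_V]\le a\tau\int K(w)\,e^{4(|w|+1)/T}dw\le a\tau(1+C/T)\le a(\tau+C).$$

For the second bound, $1-\Gamma(r)\le2/r$ and (8) give
$$\mathbb E[1-\Gamma_V;X>x]\le\frac2\tau\,\mathbb E[1+V/t;X>x]\le\frac{3e^{-x}}\tau\le6a,$$
while $\Pr(X>x)=aT$. For the third bound,
$$\beta\rho(0)=\beta(1+\tau)e^{-\tau}\le\frac{e^{-x}T}{(L+x)^2}\le4a.$$

For large $L_0$, (9) yields
$$(\beta-1)\rho(0)+\mathbb E\rho(V/t)\le1-a(L_0/2-C-10)\le1-a .$$

It remains to account for the components with $X>b$, which were set to zero. For them, $z=V/t\le T/2\le\tau-1$, so
$$\rho(z)-\rho(0)\ge z\,\Gamma\big(\tau/(1+z)\big)\ge\Gamma(1)z.$$
Integrating over $b<X<b+1/T(b)$ gives $\mathbb E[V;X>b]\ge e^{-b-3}s/2$. Therefore,
$$\beta\,\mathbb E|\eta(Y)-S|^2\le t-ta-\tfrac12\Gamma(1)e^{-b-3}s.\tag{10}$$
This proves the required MMSE bound if $b\le2$ or if $ta\ge s$.

*Step 3: Using the ripple.* Suppose that $b>2$ and $ta<s$. Put $B=1/a(b)\ge L_0$, so that $t\le Bs$ and $\tau\le B$. We have $v(1)/s\ge e^{Lb/2}$ and $\log B\le2b+\log(2L)$. For large $L_0$, it follows that
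$$v(1)\ge B^4s.\tag{11}$$

Choose $k\ge1$ with $1/4\le\omega_k^2t<1$, and define
$$\xi(y)=\cos(\omega_k\operatorname{Re}y)\,1\{|y|^2>t\tau\},\qquad \zeta=\mathbb E[\operatorname{Re}(N)\,\xi(Y)].$$
Then $\mathbb E\xi^2\le1/\beta+e^{-\tau}\le2/\beta$. Since $\eta(Y)-S=N$ wherever $\xi(Y)\ne0$, subtracting the best real multiple of $\xi$ from $\eta$ lowers the mean-square error by $\zeta^2/\mathbb E\xi^2$.

The symmetric law $P_0$ contributes nothing to $\zeta$. Hence, with $S'\sim\mathcal{CN}(0,V)$ given $X$,
$$\beta\zeta=\mathbb E\big[\mu(\operatorname{Re}S')\operatorname{Re}(N)\,\xi(S'+N);\,X\le1\big].$$
By the Cauchy–Schwarz inequality and (11), dropping the indicator in $\xi$ changes this expression by at most $\sqrt t\sqrt{t\tau/v(1)}\le\sqrt{s/B}$. Without the indicator, Gaussian integration by parts gives the value
$$-\frac{t\omega_k}2\,e^{-\omega_k^2t/4}\sum_{j\ge1}2^{-j}\,\mathbb E\Big[\tfrac12\big(e^{-(\omega_j-\omega_k)^2V/4}-e^{-(\omega_j+\omega_k)^2V/4}\big);\,X\le1\Big].$$

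All summands are nonnegative. By (11), $\omega_k^2V\ge1$ when $X\le1$, so the expectation for $j=k$ is at least $(1-e^{-1})/4$. Since $t\omega_k2^{-k}\ge\sqrt s/4$, the displayed value has modulus at least $\sqrt s/70$. For $L_0\ge140^2$, we conclude that $|\beta\zeta|\ge\sqrt s/140$. Together with (10), this gives
$$\beta\Psi_P(t)\le t-\tfrac12(\beta\zeta)^2\le t-\frac{s}{2\cdot140^2}.$$

*Step 4: Mutual information.* Now let the noise variance be $s$, and put $q=1-e^{-b}=\beta\Pr(\mathcal B)$. Since $\mathcal B=\{S\ne0\}$ almost surely,
$$\beta I_P(s)=\beta I(1_{\mathcal B};Y)+q\,I(S;Y\mid\mathcal B).$$

Let $\mathcal E=\{|Y|^2>s\log\beta\}$. Then $\Pr(\mathcal E)\le2/\beta$, and
$$q\Pr(\mathcal E^c\mid\mathcal B)\le s\log\beta\;\mathbb E[1/V;X\le b]\le\frac{s\log\beta}{v(b)T(0)}=\frac{2\log\beta}{T(b)T(0)}.$$
Data processing and $T(0)\geq\log\beta$ yield
$$\beta I(1_{\mathcal B};Y)\ge qD(P_{Y|\mathcal B}\|P_Y)\ge q\Pr(\mathcal E\mid\mathcal B)\log\frac1{\Pr(\mathcal E)}-\log2\ge q\log\beta-C.$$

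Next, $I(S;Y\mid\mathcal B)\ge h(S\mid\mathcal B)-\log(\pi es)$, where $h$ now denotes differential entropy. The ripple adds an odd function to an even density and at most doubles it, so it lowers the entropy by at most $\log2$. Under $P_0$ and conditionally on $\mathcal B$, circular symmetry gives
$$h(S)=\log\pi+h(\log|S|^2)+\mathbb E\log|S|^2\ge h(\log V)+\mathbb E\log V-C.$$
The conditional density of $\log V$ at $\log v(x)$ is $a(x)/q$, and $q\log q\ge-1$. Combining these bounds, we obtain
$$\beta I_P(s)\ge\int_0^be^{-x}\Big[\log\beta+x+\log T(x)+\log\frac{v(x)}s\Big]dx-C.$$

Put $\ell(x)=\log(t(x)/s)$. The bracket equals $\log\beta+x+2\log T(x)+\ell(x)-\log2$. Since $-\ell'(x)\le T(x)+1$, the bracket is at least $\ell(x)-\ell'(x)-L_0-2$. Finally, $\ell(b)=0$ gives
$$\int_0^be^{-x}(\ell-\ell')\,dx=\ell(0)=\log(2\beta/s).\qquad∎$$

## Appendix G: Proof of Theorem 3

*Achievability.* Let $\beta\ge1$ and $s=2N_0/c_0$. If $s\ge2\beta$, then $\log(1+\mathit{SNR})\le\log(1+1/c_0)$, and any constellation suffices.

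Otherwise, $N_0<\beta$, and the law in Lemma 4 satisfies $\Delta_P>0$ on $[s,\infty)$. Hence $\beta R_{\rm L}(P)\ge\log(c_0\mathit{SNR})-C_0$, where $\mathit{SNR}>1$. By Lemma 1(d), in both cases some finite constellation satisfies
$$\beta R_{\rm L}\ge\log(1+\mathit{SNR})-\kappa$$
with an absolute constant $\kappa$.

For $\beta<1$, use the constellation designed for $\beta=1$ and the same $N_0$. Lowering $\beta$ cannot increase $s_{\rm L}$, so $R_{\rm L}\ge\log(1+1/N_0)-\kappa$. The claim follows from (2) in both ranges of $\beta$.

*Converse.* Let $s=s_+(P)$. For $t\ge s$, the quantity $\beta\Psi_P(t)$ is at most the minimum in (2). By Lemma 1(a), $\mathsf C-\beta R_+(P)$ is therefore the integral of a nonnegative function. We keep only the range $N_0\le t\le(1+\theta)N_0$, on which that minimum equals $t-N_0$.

For $t<s$, the integrand is $(t-N_0)/t^2$. For $t\ge s$, it is $\Delta_P(t)/t^2$. In the latter case, $\beta\Psi_P(t)/t\le\theta$, and Lemma 1(b) gives $\beta\Psi_P'\le5\sqrt{\beta\theta}\le1/2$. Thus $\Delta_P(t)\ge(t-s)/2$. With $z=\min\{s/N_0-1,\theta\}$ and $t\le2N_0$, we conclude that
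$$\mathsf C-\beta R_+(P)\ge\frac14\Big(\frac{z^2}2+\frac{(\theta-z)^2}4\Big)\ge\frac{\theta^2}{24}.\qquad∎$$

## Appendix H: Proofs of Theorems 4 and 5

Both constellations have i.i.d. real and imaginary parts, so we work with one coordinate on the integer grid. Let $S$ be uniform on $\{1,\dots,m\}$ or on $\mathcal A$, with variance $\nu$. Let $Y=S+N$ with $N\sim\mathcal N(0,u)$. Denote the density of $Y$ by $p$ and the real MMSE by $\Psi^{\rm R}(u)$.

With $u=\nu t$ and $u_0=\nu N_0$, we have $\nu\Delta_P(t)=u-u_0-\beta\Psi^{\rm R}(u)$. Tweedie's formula gives
$$d(u):=u-\Psi^{\rm R}(u)=\mathbb E\big[\mathbb E[N\mid Y]^2\big]=u^2\int\frac{(p')^2}p .$$
We use two observations:

- If $\Delta_P(u/\nu)<0$, then the effective variance of LAMA exceeds $u$, and its rate is at most $\log(1+\nu/u)$.
- If the effective variance is at most $1$, then the rate is $\log M-O(1)$. Indeed, $H(S\mid Y)$ is at most the entropy of $N$ rounded to the nearest integer.

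### A. Proof of Theorem 4

Here $m^2/16\le\nu\le m^2/12$. We first show that
$$d(u)\le C\big(u^{3/2}/m+e^{-u}\big)\qquad\text{for }u\ge1.\tag{12}$$
For $u>m^2$, this follows from $d(u)\le u$.

Let $1\le u\le m^2$ and $y\in[1,m]$. At least $\sqrt u/2$ grid points lie within distance $\sqrt u$ of $y$, so $mp(y)\ge c$. Apply Poisson summation to the sum over all integers, and subtract the two tails. This gives
$$m|p'(y)|\le Ce^{-2\pi^2u}+Cu^{-1/2}\big(e^{-y^2/(4u)}+e^{-(m+1-y)^2/(4u)}\big).$$
The interval $[1,m]$ thus contributes at most $C(u^2e^{-4\pi^2u}+u^{3/2}/m)$ to $d(u)$. Its complement contributes at most
$$\mathbb E[N^2;Y\notin[1,m]]\le\mathbb E[N^2(|N|+1)]/m\le Cu^{3/2}/m .$$
This proves (12).

(i) Write $\gamma=\mathit{SNR}$, and let $\gamma$ be large. If $m^2\le\gamma^{2/3}\log^2\gamma$, then the upper bound follows because the rate is at most $\log m^2$. Otherwise, take $u=m^2\gamma^{-2/3}/\log\gamma\ge\log\gamma$. Then (12) gives $d(u)<u_0$, and the rate is at most $\log(1+\gamma^{2/3}\log\gamma)$.

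For the lower bound, clip $Y$ to $[1,m]$. This never increases the error, and it at least halves the mean-square error at the two endpoints. Hence $d(u)\ge u/m$. Every fixed point then satisfies $u\le mu_0\le m^3/\gamma$, and we may take $m=\lfloor\gamma^{1/3}\rfloor$.

(ii) For small $c$ and large $m$, (12) gives $d(\log m)<u_0$. The effective variance $u$ therefore exceeds $\log m$. The probability of detecting one coordinate correctly is at most $1/m+(2\pi u)^{-1/2}$, which tends to zero.

(iii) Take $u=\alpha m^2$, where $\alpha>0$ is small and depends only on $\beta$. For all $m\ge m_0(\beta)$, (12) gives $d(u)/u<1-1/\beta$, so $\beta\Psi^{\rm R}(u)>u$. The rate is therefore at most $\max\{\log m_0^2,\ \log(1+1/\alpha)\}$. ∎

### B. Proof of Theorem 5

For $1\le j\le m$, we have $1_{\mathcal A}(j)=\sum_{l=0}^n(-1)^l\,1\{2^l\text{ divides }j\}$. Let $\omega=2\pi2^{-k}$ with $0\le k\le n$. Summing roots of unity gives
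$$\sum_{j\in\mathcal A}e^{i\omega j}=m\sum_{l=k}^n(-1/2)^l .$$
The right-hand side is real and has modulus at least $m2^{-k-1}$. Hence $|\mathbb E\cos(\omega S)|\ge\omega/(4\pi)$. The case $k=0$ also gives $|\mathcal A|\ge m/2$, so $\nu\le m^2/4\le M$.

Integration by parts against $\sin(\omega y)$ and the Cauchy–Schwarz inequality give $\int(p')^2/p\ge\omega^2(\mathbb E\cos\omega Y)^2$. Therefore,
$$d(u)\ge\frac{(\omega^2u)^2\,e^{-\omega^2u}}{16\pi^2}.\tag{13}$$

Rounding $Y$ to the nearest integer shows that $d(u)\ge u/2$ for $u\le u_1$, where $u_1\in(0,1/4)$ is an absolute constant. For $u_1\le u\le m^2$, we can choose $k$ with $4\pi^2u_1\le\omega^2u\le4\pi^2$, and (13) gives an absolute positive lower bound. For $u\ge m^2$, we have $d(u)\ge u-\nu\ge u/2$. Thus, for an absolute $c_1\in(0,1/2)$,
$$d(u)\ge\min\{u/2,\,c_1\}\qquad\text{for all }u>0.$$

For $\beta\le1$, every fixed point satisfies $d(u)\le u_0\le MN_0$. If $MN_0<c_1$, this forces $u\le2u_0\le1$. Hence $s_{\rm L}\le2N_0$, and the rate is $\log M-O(1)$. A union bound over the two coordinates shows that the symbol error rate is at most $2e^{-1/(8u)}\le2e^{-1/(16MN_0)}$. ∎
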